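# The Bayes-optimal allocation of a simulation budget under probabilistic constraints: An exact large-budget limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Staffing plans for service systems are often screened by simulation against limits on the probability of a long wait. Replications are commonly divided according to optimal computing budget allocation (OCBA) ratios, which optimize a large-deviations surrogate. The policy that actually minimizes the Bayesian expected opportunity cost solves a finite-horizon dynamic program. This paper determines its large-budget limit in two problems with finitely many solutions and Bernoulli outputs. One is to classify every solution as feasible or infeasible. The other is to select the cheapest feasible solution, given known costs, a feasible fallback, and a fixed penalty for infeasibility.

When the true probabilities are interior and differ from their limits, every optimal policy follows the same deterministic trajectory, with exponentially high probability, until its decision can no longer change. The OCBA ratios give the initial slope of this trajectory but generally not its endpoint. For two solutions close to a single limit, the final shares are asymptotically inversely proportional to the gaps, rather than to their squares.

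The result holds for positive continuous prior densities that are independent across solutions. For classification, it also holds for arbitrarily correlated positive Lipschitz densities, provided each solution first receives some positive fraction of the budget. A prior-free index algorithm follows the same trajectory.

**KEY WORDS**

Bayesian model, dynamic programming, feasibility determination, optimal computing budget allocation, probabilistic constraints

## 1 | INTRODUCTION

Hospitals, call centers, and public offices state many of their commitments as percentages: a given share of customers should wait no longer than a given time. Whether a staffing plan keeps these commitments usually has to be judged by simulation. Replications are costly, so the analyst must decide which plan to simulate next.

Chen et al. (2023) study an emergency department of this kind. They record whether each replication misses each target, place a correlated prior on the unknown probabilities, and seek the allocation that minimizes the Bayesian expected opportunity cost (EOC). Because this objective is intractable, they maximize a bound on its exponential rate of decay. For feasibility determination with one limit $\alpha$, the resulting rule gives solution $i$ a share proportional to $1/\mathrm{kl}(p_i,\alpha)$. Here $p_i$ is the true probability of missing the target and kl is the Bernoulli relative entropy.

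Such ratios are the usual benchmark for sequential procedures. However, the sequential problem has an exact solution, given by a Bellman equation. Does that solution approach the benchmark as the budget grows? If it does not, what does it approach?

This paper answers both questions for feasibility determination and for a known-cost selection problem. Suppose a solution has received a fraction $n$ of the budget and a fraction $r$ remains. With one constraint, define

$$
J_i(n,r)=n\,\mathrm{kl}(p_i,\alpha)+r\,\mathrm{kl}\Big(\alpha+(\alpha-p_i)\frac nr,\ \alpha\Big).
$$

The first term is the OCBA index. It measures how unlikely it is that the solution has been misjudged. The second term measures the additional difficulty of overturning that judgment with the remaining replications. Theorem 2 shows that, in the limit, every Bayes-optimal policy samples only relevant solutions that minimize $J_i$. This condition determines the whole trajectory until the decision is irreversible.

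The theorem needs either a prior that is independent across solutions or, for feasibility determination, a Lipschitz prior and a positive initial fraction for every solution. It does not cover selection with a simulated objective.

Section 2 reviews related work, and Section 3 states the problems. Section 4 derives the limit and an algorithm, Section 5 compares the limit with OCBA, and Section 6 concludes. The two longest arguments are in the Supporting Information that follows the references.

## 2 | LITERATURE REVIEW

On the application side, minimum-cost staffing under simulated service levels is studied by Atlason et al. (2008) and Cezik and L'Ecuyer (2008). For a finite list of candidates under probability constraints, Hong et al. (2015) and Kim et al. (2026) give procedures with frequentist guarantees. Our interest is in the best Bayesian use of a fixed budget.

On the methodological side, one stream optimizes approximations or decay rates (Chen et al., 2000; Glynn & Juneja, 2004). It includes feasibility determination (Szechtman & Yücesan, 2008) and constrained selection (Hunter & Pasupathy, 2013). Russo (2020) and Yang et al. (2025) attain optimal posterior rates sequentially, while Ryzhov (2016) derives the limiting allocations of expected improvement methods. These results concern surrogate objectives or specified procedures.

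A second stream studies the dynamic program itself. Peng et al. (2018) approximate its value function. Xie and Frazier (2013) solve comparisons with a known standard when the horizon is geometric or sampling is priced, which allows the problem to decompose. Komiyama et al. (2021) find the order of the optimal Bayes risk in best-arm identification.

The closest work is Komiyama (2022), who analyzes the exact optimal policy for best-arm identification with normal outputs. By bounding the value of a sample from each arm, he shows that this policy can have polynomially large frequentist error. We also compare values of samples, but do so along the whole horizon in order to identify the allocation. We know of no published result that identifies this limit for the problems considered here.

The idea of scoring an alternative by giving it the entire remaining budget is the single-coin lookahead heuristic of Madani et al. (2004); see also Frazier and Powell (2010). Our index is the exponent of such a score. The new point is that the exact optimal policy must obey it. The passage from discrete paths to a trajectory uses the fluid-limit method familiar from queueing (Dai, 1995).

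## 3 | PROBLEM DESCRIPTION

### 3.1 | Two decision problems with probabilistic measures

There are $K$ solutions and $H$ constraints, with limits $\alpha_h\in(0,1)$. A replication of solution $i$ returns $H$ indicators, which record the targets that were missed. Their unknown means form a vector $\psi_i\in[0,1]^H$. The solution is feasible if

$$
\psi_i\in A:=\prod_{h=1}^H[0,\alpha_h].
$$

In the **feasibility problem** $\mathcal P_f$, the final action is a set $a$ of accepted solutions. With weights $\varpi_h>0$, we use the loss in Equation (42) of Chen et al. (2023):

$$
\mathcal L(a,\psi)=\sum_{i\in a}\sum_h\varpi_h(\psi_{hi}-\alpha_h)_+
+\sum_{i\notin a}\mathbf 1\{\psi_i\in A\}\sum_h\varpi_h(\alpha_h-\psi_{hi}). \tag{1}
$$

In the **selection problem** $\mathcal P_c$, the costs $c_1<\dots<c_{K+1}$ are known, and solution $K+1$ is a fallback known to be feasible. Let $b(\psi)$ be the first feasible index, and fix a penalty $\varpi_0>c_{K+1}-c_1$. The final action is an index $a$, with loss

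$$
\mathcal L(a,\psi)=\begin{cases}c_a-c_{b(\psi)},&a\text{ is feasible},\\ \varpi_0,&\text{otherwise}.\end{cases} \tag{2}
$$

### 3.2 | A dynamic Bayesian formulation

**Assumption 1.** The prior has a positive continuous density $\pi$ on $[0,1]^{KH}$. Given $\psi$, the Bayesian model treats all indicators as independent Bernoulli variables.

The budget is $T$ replications. For a fixed $\nu\in[0,1/K)$, each solution first receives $\lfloor\nu T\rfloor$ replications; $\nu=0$ means that nothing is prescribed. A policy allocates the rest sequentially and then chooses a final action $\hat a$. It is *Bayes-optimal* if it minimizes the EOC, $\mathbb E\,\mathcal L(\hat a,\psi)$. Thus the final action is optimized as well. For $\mathcal P_f$ with $H=1$, it compares each posterior mean with $\alpha$.

We study these policies at a fixed true parameter $p$.

**Assumption 2.** For all $h$ and $i$, $p_{hi}\in(0,1)$ and $p_{hi}\ne\alpha_h$.

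Under the true law $\mathbb P_p$, replications are independent, and those of solution $i$ are identically distributed with mean $p_i$. The indicators within a replication may be dependent.

Let $a^*$ be the correct action at $p$. Define the set of *relevant* solutions by

$$
R=\{1,\dots,K\}\ \text{ in }\mathcal P_f,\qquad R=\{1,\dots,\min(b(p),K)\}\ \text{ in }\mathcal P_c .
$$

A state $s$ lists the replication counts $N_i$ and the vectors $S_i$ of indicator totals. With $M$ replications remaining, put

$$
V(s,M)=\max\ \mathbb E_s\big[\mathcal L(a^*,\psi)-\mathcal L(\hat a,\psi)\big]\ge0, \tag{3}
$$

where the maximum is over policies and $\mathbb E_s$ is posterior expectation. The first term does not depend on the policy, so (3) has the same optimizers as the EOC. The function $V$ is nondecreasing in $M$ and satisfies

$$
V(s,M)=\max_i\ \mathbb E_s\big[V(s\text{ updated by one replication of }i,\ M-1)\big]. \tag{4}
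$$

Every finite outcome sequence has positive probability in the Bayesian model. Hence a Bayes-optimal policy, randomized or not, chooses only maximizers in (4) after the initial stage. We call a sequence of such choices, together with its outcomes, an *optimal path*.

Let $C_\pi=\max\pi/\min\pi$. At every state, the posterior density is within a factor $C_\pi$ of the product of Beta densities obtained from the uniform prior. In particular, the posterior of a solution with order $T$ replications concentrates exponentially around its sample mean, whatever the other data are.

## 4 | SOLUTION METHODOLOGY

### 4.1 | Rate of decay of the value of simulation

For $n\ge0$ and $r>0$, define

$$
q_{hi}=\alpha_h+(\alpha_h-p_{hi})\frac nr,\qquad
I_{hi}(n,r)=n\,\mathrm{kl}(p_{hi},\alpha_h)+r\,\mathrm{kl}(q_{hi},\alpha_h), \tag{5}
$$

with $I_{hi}=\infty$ if $q_{hi}\notin[0,1]$. The number $q_{hi}$ is the future frequency needed to bring the sample mean to $\alpha_h$. Thus $I_{hi}$ is finite exactly when $\theta_{hi}n\le r$, where

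$$
\theta_{hi}=\frac{\alpha_h-p_{hi}}{1-\alpha_h}\ \text{ if }p_{hi}<\alpha_h,\qquad
\theta_{hi}=\frac{p_{hi}-\alpha_h}{\alpha_h}\ \text{ if }p_{hi}>\alpha_h .
$$

Let $\Pi_i=\{h:p_{hi}>\alpha_h\}$, and set

$$
(J_i,\theta_i)=\begin{cases}\big(\min_h I_{hi},\ \min_h\theta_{hi}\big),&\Pi_i=\emptyset,\\[2pt] \big(\sum_{h\in\Pi_i}I_{hi},\ \max_{h\in\Pi_i}\theta_{hi}\big),&\Pi_i\ne\emptyset.\end{cases} \tag{6}
$$

Then $J_i(n,r)<\infty$ exactly when $\theta_in\le r$. Dropping subscripts, differentiation gives

$$
\partial_nI=\mathrm{kl}(p,\alpha)+(\alpha-p)(\operatorname{logit}q-\operatorname{logit}\alpha)>0,\qquad \partial_rI=-\mathrm{kl}(\alpha,q).
$$

Where finite, $J_i$ is therefore strictly increasing in $n$ and, for $n>0$, strictly decreasing in $r$.

For a vector $\mathbf n=(n_1,\dots,n_K)$, write $\lambda(\mathbf n,r)=\min_{j\in R}J_j(n_j,r)$. Call $(\mathbf n,r)$ *regular* if $r>0$ and $\theta_{hi}n_i\ne r$ for all $h,i$. Near a regular point, each $J_i$ is continuous or identically infinite.

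A sequence $(s,M)$ indexed by $T$ *converges to* $(\mathbf n,r)$ if

$$
N_i/T\to n_i,\qquad M/T\to r,\qquad S_{hi}-p_{hi}N_i=o(T).
$$

The *wrong side* for solution $j$ is $B_j=A$ if $p_j\notin A$, and $B_j=\{x:x_h\ge\alpha_h\text{ for some }h\}$ otherwise. In the maximum norm, a point is *$\epsilon$-safe* if its distance from $B_j$ exceeds $\epsilon$. It is *$\epsilon$-deep* if every point of the cube within distance $\epsilon$ lies in $B_j$.

**Lemma 1.** *Fix $\epsilon,c>0$. There is $\mu>0$ such that the following hold for large $T$.*

*(a) If every $j\in R$ has $N_j\ge cT$ and an $\epsilon$-safe sample mean, then $a^*$ beats every other action by at least $\mu$ in posterior loss. In $\mathcal P_f$, this holds for each solution separately.*

*(b) If some $j\in R$ has $N_j\ge cT$ and an $\epsilon$-deep sample mean, then some action beats $a^*$ by at least $\mu$.*

*Proof.* If all relevant $\psi_j$ are $\epsilon/2$-safe, then $a^*$ has zero loss and every other action has loss bounded away from zero. In $\mathcal P_f$, this is true term by term.

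If $\psi_j$ is $\epsilon/2$-deep, the following change gains a fixed positive amount, whatever the other parameters are. In $\mathcal P_f$, reverse the decision on $j$. In $\mathcal P_c$, choose $j$ if $j<b(p)$, and choose the fallback if $j=b(p)$. Both claims now follow from posterior concentration and boundedness of the loss. □

Imagine that $M$ further replications of each solution are generated in advance and revealed on request. Let $E_j^\epsilon$ be the event that the sample mean of $j$ fails to be $\epsilon$-safe after some number $m\le M$ of them. This event does not depend on the policy.

**Lemma 2.** *Let $(s,M)$ converge to $(\mathbf n,r)$, with $r>0$ and $n_j>0$.*

*(a) If $\beta<J_j(n_j,r)$, then for small $\epsilon$ and large $T$, $\mathbb P_s(E_j^\epsilon)\le e^{-\beta T}$. If $J_j(n_j,r)=\infty$, the event is impossible for small $\epsilon$ and large $T$.*

*(b) If the limit is regular and $\beta>J_j(n_j,r)$, then for small $\epsilon$ and large $T$, the sample mean after all $M$ replications is $\epsilon$-deep with probability at least $e^{-\beta T}$.*

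*Proof.* Drop the index $j$. Under the uniform prior, the next $m$ replications have totals $k$ with probability

$$
b_m(k)=\prod_h\frac{N+1}{N+m+1}\,\frac{\binom N{S_h}\binom m{k_h}}{\binom{N+m}{S_h+k_h}}. \tag{7}
$$

The entropy bounds on binomial coefficients give, uniformly,

$$
\log b_m(k)=-\sum_h\Phi(N,S_h,m,k_h)+O(\log T), \tag{8}
$$

where

$$
\Phi(N,S,m,k)=N\,\mathrm{kl}(S/N,z)+m\,\mathrm{kl}(k/m,z),\qquad z=\frac{S+k}{N+m}.
$$

The function $\Phi$ is homogeneous of degree one and extends continuously to $N=0$ and $m=0$. Its derivative in $k$ is $\operatorname{logit}(k/m)-\operatorname{logit}z$. It therefore vanishes at $k/m=S/N$ and increases strictly on either side.

In the scaled limit, the least exponent of reaching $B_j$ after a further fraction $r'$ is consequently $J_j(n_j,r')$. A feasible solution must move one coordinate to its limit, and an infeasible one must move every violated coordinate. This exponent is smallest at $r'=r$.

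By compactness, the least exponent of coming within $\epsilon$ of $B_j$ increases to $J_j(n_j,r)$ as $\epsilon\downarrow0$. If that value is infinite, the admissible set is eventually empty. There are polynomially many pairs $(m,k)$, so (a) follows.

At a regular point, the minimizing frequencies lie in $(0,1)$. They can be moved slightly further at a small cost, which proves (b). The general prior changes probabilities by at most a factor $C_\pi$. □

**Theorem 1.** *Under Assumptions 1 and 2, let $(s,M)$ converge to a regular point $(\mathbf n,r)$ with $n_j>0$ for all $j\in R$. In either problem,*

$$
-\frac1T\log V(s,M)\to\lambda(\mathbf n,r).
$$

*If $\lambda(\mathbf n,r)=\infty$, then for large $T$, $a^*$ is the unique optimal final action on every continuation. This last statement does not require regularity.*

*Proof.* By Lemma 1(a), an optimal final action differs from $a^*$ only on $\bigcup_{j\in R}E_j^\epsilon$. Lemma 2(a) gives the upper bound on $V$ and the last statement. For the lower bound, give all $M$ replications to a minimizing solution, and apply Lemmas 2(b) and 1(b). □

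### 4.2 | Optimality conditions

**Definition 1.** An *allocation trajectory* is an absolutely continuous, coordinatewise nondecreasing function $\mathbf n$ on $[K\nu,\tau]$ with $n_i(K\nu)=\nu$ and $\sum_in_i(t)=t$. For almost every $t$, it satisfies

$$
\dot n_i(t)>0\quad\Longrightarrow\quad i\in R\ \text{ and }\ J_i(n_i(t),1-t)=\min_{j\in R}J_j(n_j(t),1-t). \tag{9}
$$

Its *closing time* $\tau$ is the first time at which $\theta_jn_j(t)\ge1-t$ for all $j\in R$.

**Lemma 3.** *There is at most one allocation trajectory, and it has $\tau<1$.*

*Proof.* Let $\mathbf n$ and $\mathbf n'$ be two trajectories, with minimum indices $\lambda$ and $\lambda'$. Both minima are finite before the earlier closing time. Put $U=\{i:n_i>n_i'\}$. Almost everywhere,

$$
\frac d{dt}\sum_i(n_i-n_i')_+=\sum_{i\in U}(\dot n_i-\dot n_i').
$$

This is nonpositive if $\dot n_i=0$ on $U$. Otherwise some $i\in U$ has $\dot n_i>0$, so $\lambda'\le J_i(n_i')<J_i(n_i)=\lambda$. Any $j$ with $\dot n_j'>0$ then satisfies $J_j(n_j')=\lambda'<J_j(n_j)$ and hence belongs to $U$. Thus $\sum_U\dot n_i'=1$, and the derivative is again nonpositive. The trajectories and their closing times coincide.

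Suppose $n_j(t)=0$ for some $j\in R$ and $t>0$. Then the minimum index is zero on $[0,t]$, so (9) allows growth only where a count is zero. This contradicts $\sum_in_i(t)=t$. All relevant counts are therefore positive at positive times, which forces $\tau<1$. □

Theorem 1 alone does not imply (9). The paths that contribute to $V$ are exponentially rare under $\mathbb P_p$, so a good approximation of $V$ need not describe the decisions actually taken. In addition, a single Bernoulli observation can have no value at all. We handle both difficulties by replacing several replications at once.

Let $\gamma$ be an optimal path of $W$ steps from $(s,M)$ that contains at least $L$ replications of solution $i$. Choose a deterministic optimal policy $\sigma$ that follows $\gamma$. An *imitation* runs $\sigma$, but answers all its requests for solution $i$ in the first $W$ steps, and possibly later ones, with artificial observations. These are independent of $\psi$ and of the real replications. The imitation takes the final action that $\sigma$ would take.

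Let $\widetilde V$ be the value of the imitation, and let $\widetilde{\mathbb P}(\gamma)$ be the probability that its first $W$ steps read $\gamma$. Let $s'$ be $s$ updated by the observations in $\gamma$ other than those of solution $i$.

**Lemma 4.** *Every imitation satisfies*

$$
V(s,M)-\widetilde V\ \ge\ \widetilde{\mathbb P}(\gamma)\,\big[V(s',M-W+L)-V(s',M-W)\big]. \tag{10}
$$

*Proof.* If the first $W$ steps read $\gamma$, the true posterior is that of $s'$. The imitation will use at most $M-W$ further replications, so its conditional value is at most $V(s',M-W)$. However, at least $M-W+L$ replications remain available. Switch to an optimal continuation on this event. The modified policy has value at least $\widetilde V$ plus the right side of (10), and this cannot exceed $V(s,M)$. □

We use (10) under either of two conditions.

- **(I)** The prior is independent across solutions, $\nu\ge0$, and the problem is $\mathcal P_f$ or $\mathcal P_c$.
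- **(C)** The density $\pi$ is Lipschitz, with arbitrary dependence, $\nu>0$, and the problem is $\mathcal P_f$.

Write $N_i(m)$ and $S_i(m)$ for the state after $m$ replications in total.

**Lemma 5.** *Assume (I) or (C). Consider optimal paths with $T\to\infty$ along which*

$$
\max_{m,h,i}|S_{hi}(m)-p_{hi}N_i(m)|=o(T)
$$

*and $N_i(\lfloor tT\rfloor)/T\to n_i(t)$ uniformly on $[K\nu,1]$. Then (9) holds at almost every $t$ for which $\lambda(\mathbf n(t),1-t)<\infty$.*

*Proof.* See Supporting Information EC.1 for (I) and EC.2 for (C). □

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, together with (I) or (C). There is a unique allocation trajectory $\mathbf n$, and it does not depend on the prior or on the penalty weights.*

*For every $\epsilon\in(0,1-\tau)$ there is $c>0$ such that, for all large $T$ and every Bayes-optimal policy, the following hold with $\mathbb P_p$-probability at least $1-e^{-cT}$:*

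*(a) $\ |N_i(m)/T-n_i(m/T)|\le\epsilon$ for all $i$ and all $K\nu T\le m\le\tau T$.*

*(b) After $\lceil(\tau+\epsilon)T\rceil$ replications, the optimal final action is $a^*$, whichever solutions are subsequently simulated and whatever is observed.*

*Proof.* Take any sequence of optimal paths whose deviations $\max|S_{hi}(m)-p_{hi}N_i(m)|$ are $o(T)$. Such sequences exist by the law of large numbers. After interpolation, the scaled counts are 1-Lipschitz, so a subsequence converges uniformly. By Lemma 5, the limit stopped at its closing time is an allocation trajectory. This proves existence, and Lemma 3 identifies every such limit.

Uniform convergence gives (a) along the subsequence. At time $\tau+\epsilon$ the limit has $\theta_jn_j>1-t$ for all $j\in R$, so Theorem 1 gives (b).

It follows that there is $\delta>0$ such that, for large $T$, every optimal path with deviations at most $\delta T$ satisfies (a) and (b). Otherwise we could choose a violating sequence with deviations $o(T)$. By Hoeffding's maximal inequality, the deviations exceed $\delta T$ with probability at most $2KHe^{-2\delta^2T}$. □

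*Remark 1.* Part (b) explains why the trajectory stops at $\tau$. Shortly afterward, every allocation is optimal, so there is no further limit to identify. It also shows that Bayes-optimal policies have exponentially small frequentist error in these problems, in contrast with the best-arm example of Komiyama (2022).

*Remark 2.* The proof of Lemma 3 shows that the $\ell_1$ distance between two solutions of (9) cannot increase. Until either one closes, the trajectory with initial fraction $\nu$ is within $2K\nu$ of the trajectory with $\nu=0$. Thus the initial stage required in (C) has a vanishing effect as $\nu\downarrow0$.

### 4.3 | Iterative algorithm and convergence analysis

Condition (9) can be implemented with $O(KH)$ arithmetic operations per replication.

**ALGORITHM 1** Remaining-budget index allocation

0. **Initialize.** Simulate each solution $\max(1,\lfloor\nu T\rfloor)$ times.
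1. **Estimate.** Compute the sample means $\hat p_i$ and the corresponding relevant set $\hat R$.
2. **Score.** With $M\ge1$ replications left, compute $\hat J_i=J_i(N_i,M)$ from (5) and (6), using $\hat p_i$ in place of $p_i$.
3. **Allocate.** Simulate a solution in $\hat R$ with the smallest score, breaking ties arbitrarily.
4. **Stop.** If the budget is exhausted, take the action that is correct for $\hat p$. Otherwise return to Step 1.

**Theorem 3.** *Under Assumption 2, for either problem and any $\nu\in[0,1/K)$, Algorithm 1 satisfies conclusions (a) and (b) of Theorem 2, with its own final action in (b).*

*Proof.* We verify the conclusion of Lemma 5. The rest of the proof of Theorem 2 then applies, because Lemma 2(a) also prevents the sample means from changing sides after closing.

Consider an interior regular time at which $\mathbf n$ is differentiable and $\lambda<\infty$. Only solutions with positive counts can have positive derivatives. Their estimated feasibility is correct near this time, and their scores divided by $T$ converge to $J_i$.

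If all relevant counts are positive, then $\hat R=R$, and (9) follows. Otherwise, the first relevant solution $j$ with $n_j=0$ belongs to $\hat R$. Its score is $O(N_j)$ near this time, so no solution with a positive limiting count is sampled there. This contradicts $\sum_i\dot n_i=1$. □

## 5 | COMPARISON WITH THE OCBA RATIOS

### 5.1 | Initial and final shares

Take $\nu=0$. Let $\eta_i=\min_h\mathrm{kl}(p_{hi},\alpha_h)$ for a feasible solution, and let $\eta_i=\sum_{h\in\Pi_i}\mathrm{kl}(p_{hi},\alpha_h)$ otherwise. The shares that maximize $\min_{i\in R}\rho_i\eta_i$ are

$$
\rho_i=\frac{1/\eta_i}{\sum_{j\in R}1/\eta_j},\qquad i\in R.
$$

For $\mathcal P_f$, these are the shares in Equations (38) and (44) of Chen et al. (2023) whenever each solution violates at most one constraint. Their bound retains only one violated constraint in general.

**Proposition 1.** *The trajectory has the following properties.*

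*(a) For $i\in R$, $\ n_i(t)/t\to\rho_i$ as $t\downarrow0$.*

*(b) For distinct $i,k\in R$,*

$$
n_i(\tau)\le\frac1{1+\theta_i},\qquad \sum_{j\ne i}n_j(\tau)\ge\frac{\theta_i}{(1+\theta_i)(1+\theta_k)}.
$$

*(c) In $\mathcal P_f$ with $K=2$ and $H=1$, let $p_i=\alpha+\delta\Delta_i$ for fixed nonzero $\Delta_i$. As $\delta\downarrow0$,*

$$
\tau\to1,\qquad \frac{n_1(\tau)}{n_2(\tau)}\to\frac{|\Delta_2|}{|\Delta_1|},\qquad\text{whereas}\quad\frac{\rho_1}{\rho_2}\to\frac{\Delta_2^2}{\Delta_1^2}.
$$

*Proof.* For (a), we have $J_i(n,1-u)=n\eta_i(1+O(t))$ uniformly for $n,u\le t$. Apply (9) at times $u\le t$ where solution $i$ is growing and $n_i(u)$ approaches $n_i(t)$. Since the other counts are nondecreasing, $n_i(t)\eta_i\le(1+O(t))n_j(t)\eta_j$ for all $i,j\in R$.

For (b), solution $i$ grows only while $\theta_in_i\le1-t\le1-n_i$, which gives the first bound. For the second, combine this with

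$$
1-n_i(\tau)=\sum_{j\ne i}n_j(\tau)+1-\tau\le(1+\theta_k)\sum_{j\ne i}n_j(\tau).
$$

For (c), $1-\tau\le\max_i\theta_i\to0$. Uniformly for $r$ bounded away from zero,

$$
J_i(n_i,r)=(1+o(1))\frac{\delta^2\Delta_i^2\,n_i(n_i+r)}{2\alpha(1-\alpha)r}.
$$

Because $n_1+n_2+r=1$, comparing $J_1$ with $J_2$ amounts to comparing the increasing functions $\Delta_i^2n_i/(1-n_i)$, up to a factor $1+o(1)$. The argument for (a) shows that every limit, at each $t<1$, satisfies

$$
\Delta_1^2n_1(1-n_2)=\Delta_2^2n_2(1-n_1).
$$

Letting $t\uparrow1$ gives $\Delta_1^2n_1^2=\Delta_2^2n_2^2$. The limit of $\rho_1/\rho_2$ follows from the quadratic expansion of kl. □

When one solution approaches a single limit and the others stay fixed, OCBA gives the others a total share that is quadratic in the small gap. Part (b) gives them a share that is at least linear in it. The ratio between the two shares is therefore unbounded.

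### 5.2 | Two service-level examples

The following numbers are evaluations of the formulas above. Consider $\mathcal P_f$ with a 95% service level, so that $\alpha=0.05$.

Suppose two plans have $p_1=0.055$ and $p_2=0.20$. OCBA gives plan 2 about 0.18% of the budget. Here $\theta_1=0.1$ and $\theta_2=3$. Under (I), Proposition 1(b) shows that every Bayes-optimal policy asymptotically gives plan 2 at least 2.27%, more than twelve times as much.

Next suppose three plans all have $p_i=0.20$. Symmetry and uniqueness give $n_i(t)=t/3$, and hence $\tau=1/2$. In the limit, the second half of the budget cannot affect the decision.

## 6 | CONCLUSION

We have identified the large-budget allocation of the exact Bayes-optimal policy for feasibility determination and for known-cost selection with a fixed penalty and a fallback. Under (I) or (C), the policy samples the relevant solution whose classification the remaining budget is most likely to reverse, up to subexponential factors. The OCBA ratios describe the beginning of this process, when the remaining budget is large relative to what has been spent. Agreement with those ratios at the end of the horizon is therefore not a necessary feature of Bayesian optimality.

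The results are asymptotic, with $K$ and $H$ fixed. They describe the allocation and do not quantify how much prior-averaged EOC an OCBA procedure loses. Two questions remain open here. The first is whether the initial stage in (C) can be removed. The second concerns a simulated objective, for which reversing a decision can require replications of two solutions and an index of the form (6) no longer determines their order.

## SUPPORTING INFORMATION

Both proofs of Lemma 5 start from the same reduction. Each function $\theta_{hj}n_j(t)+t$ is strictly increasing, so only finitely many times are irregular. Discard those times, the endpoints of the horizon, the last zero of each $n_j$, and the null set on which $\mathbf n$ is not differentiable.

Suppose (9) fails at a remaining time $t$ with $\lambda:=\lambda(\mathbf n(t),1-t)<\infty$. Then some solution $i$ satisfies

$$
\dot n_i(t)>0,\qquad n_i(t)>0,\qquad\text{and either }i\notin R\text{ or }J_i(n_i(t),1-t)>\lambda. \tag{EC.1}
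$$

We construct an imitation that contradicts (10).

### EC.1 | Proof of Lemma 5 for independent priors

Let $(s,M)$ be the state at step $\lfloor tT\rfloor$. For a small fixed $w>0$, let $\gamma$ consist of the next $W=\lfloor wT\rfloor$ steps, and let $L$ count its replications of solution $i$. Then $L/T\to\ell:=n_i(t+w)-n_i(t)>0$.

Draw $\tilde\psi_i$ from the posterior of $\psi_i$ at $s$, independently of everything else. Generate all future observations of solution $i$ artificially from $\tilde\psi_i$. By prior independence, the joint law of the imitated history and $(\tilde\psi_i,\psi_{-i})$ equals the joint law of the history and $\psi$ under $\sigma$.

**Step 1: The loss from imitation.** We claim that, for some $c>0$ independent of $w$ and for all large $T$,

$$
V(s,M)-\widetilde V\le e^{-(\lambda+c)T}. \tag{EC.2}
$$

The left side is the expected change in $\mathcal L(a^*,\cdot)-\mathcal L(\hat a,\cdot)$ when $\psi_i$ is replaced by $\tilde\psi_i$.

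In $\mathcal P_f$, this change is zero unless $\hat a$ misclassifies $i$. By Lemma 1(a), that requires the event $E_i^\epsilon$ for the artificial sequence. Lemma 2(a) and (EC.1) give (EC.2).

In $\mathcal P_c$, the change is zero unless $\hat a\ne a^*$ and at least one of $\psi_i,\tilde\psi_i$ lies in $B_i$. Since $n_i(t)>0$, the latter event has probability at most $e^{-c'T}$ for some $c'>0$. This suffices if $\lambda=0$.

If $\lambda>0$, all relevant counts are positive, and $\hat a\ne a^*$ requires some $E_j^\epsilon$ with $j\in R$. For $j\ne i$, that event is independent of $(\psi_i,\tilde\psi_i)$. The left side of (EC.2) is therefore at most a constant times

$$
\mathbf 1\{i\in R\}\,\mathbb P_s(E_i^\epsilon)+e^{-c'T}\sum_{j\in R\setminus\{i\}}\mathbb P_s(E_j^\epsilon).
$$

Lemma 2(a) again gives (EC.2).

**Step 2: The probability of the path.** The predictive probability of the outcomes in $\gamma$ is within a constant factor of a product of ratios of Beta functions. Let $\mathrm{Ent}$ denote binary entropy. The entropy bounds and the $o(T)$ deviations give

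$$
\frac1T\log\widetilde{\mathbb P}(\gamma)\to-\sum_{h,j}\big[n_j(t+w)-n_j(t)\big]\mathrm{Ent}(p_{hj})\ \ge\ -wH\log2. \tag{EC.3}
$$

**Step 3: The gain when $\lambda>0$.** The scaled counts of $s'$ converge to a vector $\mathbf n'$ that tends to $\mathbf n(t)$ as $w\downarrow0$. For small $w$, Theorem 1 applies to both values in the bracket of (10). Their exponents satisfy

$$
\lambda(\mathbf n',1-t-w+\ell)<\lambda(\mathbf n',1-t-w),
$$

by strict monotonicity in the remaining budget. Both exponents tend to $\lambda$ as $w\downarrow0$. Together with (EC.3), this makes the right side of (10) at least $e^{-(\lambda+c/2)T}$ for a small fixed $w$ and large $T$. This contradicts (EC.2).

**Step 4: The gain when $\lambda=0$.** Some $j\in R$ has $n_j(t)=0$. Because its last zero was discarded, we may take $w$ small enough that $n_j(t+w)=0$. We show that the bracket in (10) is at least $e^{-\beta T}$ for every fixed $\beta>0$ and large $T$. Then (EC.2) and (EC.3) again contradict (10) for small $w$.

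Let $p^\circ$ be $p$ with $p_j$ replaced by $(\alpha_1,\dots,\alpha_H)$. Call a state *$\delta$-close* if $|S_{hl}-p^\circ_{hl}N_l|\le\delta T$ for all $h,l$. The state $s'$ is $o(1)$-close.

Its posterior gives probability $e^{-o(T)}$ to the $\delta/4$-neighborhood of $p^\circ$. Indeed, solutions with positive limiting counts have concentrated posteriors. The others have $o(T)$ observations, so their likelihoods are at least $e^{-o(T)}$ near $p^\circ$ and at most one everywhere. Given $\psi$ in this neighborhood, Hoeffding's maximal inequality shows that any policy ends in a $\delta$-close state with probability tending to one.

Run an optimal policy from $(s',M-W)$, and then give each solution $m=\lfloor L/K\rfloor$ extra replications. Consider two outcomes for these replications. In both, each solution $l\ne j$ has totals $\lfloor p_{hl}m\rfloor$. Solution $j$ has totals $\lfloor(\alpha_h+\delta')m\rfloor$ in the first and $\lfloor(\alpha_h-\delta')m\rfloor$ in the second.

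Choose $\delta'$ small, and then choose $\delta$ much smaller than $\delta'\ell/K$. By (8) and uniform continuity of the scaled $\Phi$, each outcome has conditional probability at least $e^{-\beta T/2}$ from every $\delta$-close state. After either outcome, every solution has order $T$ observations, and every sample mean is a fixed positive distance from the feasibility boundary. Solution $j$ appears infeasible in the first outcome and feasible in the second. All others have their true status.

Lemma 1(a) depends on $p$ only through these statuses. Since $j\in R$, it gives different optimal actions in the two cases, each with a fixed positive margin. The action that would have been taken before the extra replications is thus beaten by this margin in at least one case. The expected improvement is at least $e^{-\beta T/2-o(T)}$, as required. □

### EC.2 | Proof of Lemma 5 for correlated priors

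Here all limiting counts are positive. Replications of $i$ can now inform decisions on other solutions, so the loss from imitation need not be exponentially smaller than $V$. We therefore use a block of bounded length and estimates accurate to constant factors.

**Step 1: Bounds on the value.** Let $D_j(\psi_j)$ be the loss of the decision prescribed by $a^*$ for solution $j$, minus the loss of the opposite decision. Then

$$
V(s,M)=\max\ \mathbb E_s\sum_j\big(\mathbb E[D_j\mid\text{final history}]\big)_+.
$$

By (1), $D_j$ is nondecreasing in every coordinate when $p_j\in A$, and nonincreasing otherwise. In the second case, replace the indicators, parameters, and limits of solution $j$ by their complements. We may thus assume that $D_j$ is nondecreasing.

Let $g_j(n,x)$ be the mean of $D_j$ under independent $\mathrm{Beta}(x_h+1,n-x_h+1)$ laws. Choose an integer $\kappa\ge1$ such that $\log\pi$ is $4\kappa$-Lipschitz in each coordinate. The function

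$$
\pi(\psi)\prod_h\Big(\frac{\psi_{hj}}{1-\psi_{hj}}\Big)^{\kappa}
$$

is nondecreasing in each coordinate of $\psi_j$. With exponent $-\kappa$, it is nonincreasing.

We use the Harris (1960) inequality: under a product measure, two coordinatewise nondecreasing functions, one bounded and the other integrable, have nonnegative covariance. If solution $j$ has count $n$ and totals $x$, it gives

$$
g_j(n,x-\kappa\mathbf 1)\le\mathbb E[D_j\mid\text{data},\psi_{-j}]\le g_j(n,x+\kappa\mathbf 1). \tag{EC.4}
$$

The shifted Beta parameters are positive for large $T$, because both $S_{hj}$ and $N_j-S_{hj}$ are of order $T$.

With $b_M$ as in (7) for solution $j$, define

$$
u_j^\pm(s,M)=\sum_kb_M(k)\,g_j(N_j+M,S_j+k\pm\kappa\mathbf 1)_+ .
$$

Giving all replications to one solution yields a lower bound on $V$. Revealing $\psi_{-j}$ and all potential replications, and applying Jensen's inequality, yields an upper bound for the $j$th term. Hence

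$$
C_\pi^{-1}\max_ju_j^-\le V\le C_\pi\sum_ju_j^+. \tag{EC.5}
$$

Along a sequence converging to a regular point, concentration of the Beta laws and Lemma 2 give $u_j^\pm=e^{-TJ_j+o(T)}$. If $J_j=\infty$, both quantities are eventually zero.

**Step 2: Two ratio estimates.** Along such a sequence, the following hold for large $T$.

**(R1)** If all entries of $(s',M')$ are within a fixed $W$ of those of $(s,M)$, then $u_j^-(s',M')\ge c_Wu_j^+(s,M)$ for some $c_W>0$.

**(R2)** For every $G>0$ there is a fixed $L$ such that $u_j^-(s,M+L)\ge G\,u_j^+(s,M)$. One $L$ works for all limit points in a compact set of regular points with positive counts.

Only finite $J_j$ needs proof. By the proof of Lemma 2, at most $H$ future frequency vectors $q$ attain $J_j$. Each has a nonempty set of *active* coordinates, where $q_h\in(\alpha_h,1)$ and the final mean is $\alpha_h$. In the other coordinates, both $q_h$ and the final mean equal $p_{hj}$.

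For fixed $\xi>0$, terms with $k/M$ farther than $\xi$ from all these vectors contribute an exponentially small fraction of $u_j^+$. Thus, for one such $q$, the positive terms with $\|k/M-q\|_\infty\le\xi$ contribute at least $u_j^+/(2H)$. Call their index set $\mathcal K$, and write $n=N_j+M$ and $x=S_j+k+\kappa\mathbf 1$.

For (R1), match $k\in\mathcal K$ with $k'=k+(2\kappa+3W)\mathbf 1$ in the sum defining $u_j^-(s',M')$. The corresponding arguments $(n',x')$ of $g_j$ satisfy $x'_h\ge x_h$ and $n'-x_h'\le n-x_h$. The Beta laws are stochastically larger, so $g_j(n',x')\ge g_j(n,x)$. For small $\xi$, all frequencies in (7) stay in a compact subset of $(0,1)$. Bounded changes of its arguments then change (7) by bounded factors. Summing proves (R1).

For (R2), take a small $\zeta>0$. Set $y_h=\lceil(\alpha_h+\zeta)L\rceil$ in active coordinates and $y_h=L$ elsewhere. Match $k$ with $k+y+2\kappa\mathbf 1$.

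The ratio of the Beta densities at $(n+L,x+y)$ and $(n,x)$ is proportional to $\prod_h\psi_h^{y_h}(1-\psi_h)^{L-y_h}$. It is nondecreasing on the box where $\psi_h\le\alpha_h+\zeta$ for all active $h$. If $\xi$ is small, both laws put exponentially small mass outside this box. Applying the Harris inequality on the box gives

$$
g_j(n+L,x+y)\ge g_j(n,x)-e^{-c'T} \tag{EC.6}
$$

for some $c'>0$.

Put $y_h'=y_h+2\kappa$. Suppose $k/M\to\tilde q$, and let $\tilde z$ be the corresponding limiting final mean. Formula (7) gives

$$
\frac{b_{M+L}(k+y')}{b_M(k)}\to\prod_h\Big(\frac{\tilde z_h}{\tilde q_h}\Big)^{y_h'}\Big(\frac{1-\tilde z_h}{1-\tilde q_h}\Big)^{L-y_h'}.
$$

At $\tilde q=q$, the inactive factors equal one. With $\beta_h=\operatorname{logit}q_h-\operatorname{logit}\alpha_h$, the logarithm of an active factor is at least

$$
L\big[\mathrm{kl}(\alpha_h,q_h)-\zeta\beta_h\big]-(2\kappa+1)\beta_h .
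$$

Choose $\zeta$ so that the square brackets are positive for every minimizing $q$. Then choose $L$ large and $\xi$ small, so that the probability ratio is at least $4HG$ on $\mathcal K$. The choices of $\zeta$ and $L$ are uniform on the stated compact sets. It follows that

$$
u_j^-(s,M+L)\ge4HG\Big[\frac{u_j^+(s,M)}{2H}-e^{-c'T}\sum_{k\in\mathcal K}b_M(k)\Big].
$$

The terms in $\mathcal K$ have positive $g_j$, so Lemma 2(a) bounds their total probability by $e^{-TJ_j+o(T)}$. The subtracted term is negligible, and (R2) follows.

**Step 3: Choosing a block.** By continuity, on a short interval $[t,t+w]$ all points are regular and $J_i$ strictly exceeds the finite minimum index. Also, $n_i(t+w)-n_i(t)\ge2\vartheta w$ for some $\vartheta>0$.

Take $L$ from (R2) for this interval, with $G=2KC_\pi^2$, and put $W=\lceil L/\vartheta\rceil$. For every large $T$, some block $\gamma$ of $W$ consecutive steps in the interval contains at least $L$ replications of $i$. Pass to a subsequence along which its scaled starting time converges. Let $(s,M)$ now denote its starting state, and let $\lambda$ be the minimum index at the limit. Put

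$$
U=\sum_ju_j^+(s,M)=e^{-T\lambda+o(T)}.
$$

In the first $W$ steps, answer requests for solution $i$ with independent $\mathrm{Bernoulli}(p_{hi})$ indicators. Use real observations afterward. This comparison policy may depend on the fixed vector $p$, since $\sigma$ is optimal among all policies.

Every outcome in these $W$ steps has probability bounded away from zero, so $\widetilde{\mathbb P}(\gamma)$ does too. By (EC.5) and (R2),

$$
V(s',M-W+L)\ge2V(s',M-W).
$$

By (EC.5) and (R1), $V(s',M-W)$ is at least a constant times $U$. Thus (10) implies

$$
V(s,M)-\widetilde V\ge c_1U \tag{EC.7}
$$

for some $c_1>0$ independent of $T$.

**Step 4: The loss from imitation.** Let $F_j$ be the event that the final action of $\sigma$ differs from $a^*$ on solution $j$. The joint law of $\psi$ and the imitated history has a density $\Lambda$ relative to their law under $\sigma$. It is a product of at most $HW$ Bernoulli likelihood ratios of $p_i$ to $\psi_i$. Therefore

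$$
V(s,M)-\widetilde V=\sum_j\mathbb E_s^\sigma\big[\mathbf 1_{F_j}D_j(1-\Lambda)\big].
$$

Fix a small $\delta>0$, and let $Q=\{\|\psi_i-p_i\|_\infty\le\delta\}$. On $Q$, we have $|1-\Lambda|\le C_W\delta$ for a constant $C_W$.

For $j\ne i$, let $Y_j=\mathbb E[D_j\mid\text{final history},\psi_{-j}]$. Optimality of the final action gives $\mathbb E[\mathbf 1_{F_j}Y_j]\ge0$. The Jensen argument used for (EC.5) then yields

$$
\mathbb E\big[\mathbf 1_{F_j}|Y_j|\big]\le2\,\mathbb E(Y_j)_+\le2C_\pi u_j^+.
$$

Both $Q$ and $\Lambda$ are determined by the history and $\psi_i$. Hence the terms with $j\ne i$ contribute at most $2C_\pi C_W\delta U$ on $Q$.

On $Q^c$, bound the values of the two policies separately. Under either policy, $F_j$ requires $E_j^\epsilon$, by Lemma 1(a). Comparison with the product Beta posterior gives

$$
\mathbb P_s(Q^c\cap E_j^\epsilon)\le e^{-c_\delta T}\,\mathbb P_s^{\mathrm{unif}}(E_j^\epsilon)
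$$

for some $c_\delta>0$ and large $T$, where the superscript denotes the uniform prior. For small $\epsilon$, Lemma 2(a) makes this $o(U)$.

Finally, $F_i$ requires $E_i^\epsilon$ under $\sigma$. Under the imitation it requires $E_i^{2\epsilon}$ for large $T$, because at most $W$ observations are artificial. Since $J_i>\lambda$, both probabilities are $o(U)$ for small $\epsilon$. Altogether,

$$
V(s,M)-\widetilde V\le\big(2C_\pi C_W\delta+o(1)\big)U.
$$

Taking $\delta$ small contradicts (EC.7). □
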